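# A Classification of the Lifted $\ell_1$ Models That Are Equivalent to $\ell_0$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahimi, Kang and Lou gave two types of separable lifting functions for which the lifted $\ell_1$ (LL1) model is equivalent to $\ell_0$ minimization. We determine all lifting functions with this property in every dimension $n\ge3$, without assuming separability, symmetry, convexity or continuity. Equivalence holds if and only if the regularization lies between a capped $\ell_1$ penalty and $\ell_0$, up to an increasing change of scale. For these lifts we obtain a sharp range of the model parameter, which can be $n$ times larger than the known one. We also characterize the lifts all of whose minimizers are sparsest, for polyhedral constraints and for noisy measurements.

## 1. Introduction

A basic task in compressed sensing is to find the sparsest solutions of an under-determined linear system,
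$$
\min_{x\in\mathbb R^n}\|x\|_0\quad\text{s.t.}\quad Ax=b, \tag{1.1}
$$
where $A\in\mathbb R^{m\times n}$ and $m<n$. This problem is NP-hard, so $\|x\|_0$ is usually replaced by a continuous penalty. Common non-convex choices are $\ell_p$, log-sum, SCAD, MCP, capped $\ell_1$ (CL1), transformed $\ell_1$ (TL1) and the error function penalty (ERF). Rahimi, Kang and Lou [9] unified them in the LL1 regularization
$$
F^U_{g,\alpha}(x)=\inf_{u\in U}\ \langle u,|x|\rangle+\alpha g(u), \tag{1.2}
$$
and studied the model
$$
\min_{x,\ u\in U}\ \langle u,|x|\rangle+\alpha g(u)\quad\text{s.t.}\quad Ax=b. \tag{1.3}
$$
Their main result [9, Theorems 2.8 and 2.9] concerns two classes of separable functions $g$, called Type B and Type C. For these, every consistent system admits an $\alpha>0$ for which (1.3) and (1.1) have the same solutions.

The closest other result is due to Liu, Bi and Pan [7], who extended the exact penalty theorem of [1] to a family of separable convex lifts and to general feasible sets. Le Thi et al. [5] proved the exactness of CL1 and SCAD for $\ell_0$-regularized problems. The idea of squeezing a separable penalty between CL1 and $\ell_0$ to obtain a sufficient condition appears in their work. One-sided statements, in which some or all minimizers of a particular penalty are sparsest, are known for exponential, logarithmic and power penalties [2, 10], for TL1 [6], and for $\ell_p$ as $p\to0$ [8]. All of these conditions are sufficient ones. Necessary and sufficient conditions were found by Soubies, Blanc-Féraud and Aubert [12] for a different question: which separable penalties preserve the global minimizers of $\ell_0$-regularized least squares and add no local ones.

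In this paper, we classify arbitrary pairs $(g,U)$. We make three contributions.

- We identify a class of lifts, called Type D, and prove that the conclusion of the main theorem of [9] holds **if and only if** the lift belongs to it (Theorem 2.7). The class includes non-separable lifts. For necessity we ask for only one successful value of $\alpha$ per system.
- We give a sharp range of $\alpha$, valid for all Type D lifts and arbitrary feasible sets (Theorem 2.4). It contains the ranges in [7, 9].
- We characterize the lifts whose minimizers are all sparsest, for polyhedral and for noisy constraints (Theorems 3.2 and 3.4). For the usual coordinatewise penalties and linear systems, the criterion is slow variation of $g$ at zero (Corollary 3.3).

Section 2 contains the classification and the range of $\alpha$. Section 3 treats the one-sided property, and Section 4 concludes. One technical lemma is proved in the Supplement.

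## 2. Exact Lifts in the Lifted $\ell_1$ Framework

We define Type D in Section 2.1 and compare it with familiar models in Section 2.2. Section 2.3 collects the properties needed for the classification in Section 2.4.

### 2.1. Definitions and Notations

Absolute values and inequalities of vectors are componentwise, and $|x|_{(i)}$ is the $i$-th largest entry of $|x|$. For $S\subset[n]$, we write $\mathbf 1_S$ for its indicator vector, $A_S$ for the corresponding columns of $A$, and $u(S)=\sum_{i\in S}u_i$. The trimmed and capped $\ell_1$ penalties are
$$
E_j(x)=\sum_{i>j}|x|_{(i)},\qquad C_\mu(x)=\sum_{i=1}^n\min\Big\{\frac{|x_i|}{\mu},1\Big\}=\min_{0\le j\le n}\Big\{j+\frac{E_j(x)}{\mu}\Big\}. \tag{2.1}
$$

A *lift* is a pair $(g,U)$ with $\emptyset\ne U\subset\mathbb R^n_+$ and $g:U\to\mathbb R$ bounded below. We normalize $\inf g=0$ and set
$$
\Phi(z)=\inf_{u\in U}\ \langle u,z\rangle+g(u)\quad(z\ge0),\qquad h(S)=\sup\{\Phi(z):\operatorname{supp}z\subset S\}.
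$$
Then $F^U_{g,\alpha}(x)=\alpha\Phi(|x|/\alpha)$. The function $\Phi$ is finite, concave, nondecreasing and upper semicontinuous, with $\Phi(0)=0$. It is in fact continuous: if $z^k\to z$ and $0<\theta<1$, then eventually $z^k\ge\theta z$, so $\Phi(z^k)\ge\theta\Phi(z)$.

A lift is *separable* if $U=\prod U_i$ and $g(u)=\sum g_i(u_i)$. We then take $\inf g_i=0$, and $\Phi(z)=\sum\varphi_i(z_i)$ with $\varphi_i(t)=\inf_{u\in U_i}\{ut+g_i(u)\}$. A lift is *symmetric* if $\Phi$ is invariant under permutations.

For a nonempty $\Omega\subset\mathbb R^n$, define its *sparsity* and its two solution sets by
$$
s(\Omega)=\min_{x\in\Omega}\|x\|_0,\qquad M_0(\Omega)=\arg\min_{x\in\Omega}\|x\|_0,\qquad M_\alpha(\Omega)=\arg\min_{x\in\Omega}\Phi(|x|/\alpha).
$$
In [9] the infimum in (1.2) is assumed to be attained. In that case $M_\alpha$ consists of the $x$-components of the joint minimizers. We need this assumption only in Theorem 3.4.

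A *noise set* is a nonempty set $\Omega_\epsilon=\{x:\|Ax-b\|_2\le\epsilon\}$, where $\epsilon\ge0$ and $A$ has any number of rows. The level $\epsilon$ is *critical* if $\epsilon>0$ and $\epsilon=\operatorname{dist}(b,\operatorname{range}A_S)$ for some $S$. Each pair $(A,b)$ has finitely many critical levels. Polyhedra are always assumed nonempty.

**Definition 2.1.** Let $1\le m\le n-1$. A lift is of **Type D** of order $m$ if there are numbers $R>0$ and $0=c_0<c_1<\dots<c_{m+1}$ such that:

- **(D1)** for each $S$ with $|S|\le m$, some sequence $u^k\in U$ satisfies $u^k(S)\to0$ and $g(u^k)\to c_{|S|}$;
- **(D2)** $g(u)\ge c_{|S|}-R\,u(S)$ for all $u\in U$ and all $S$ with $|S|\le m+1$.

### 2.2. Connections to Existing Models

(i) By Theorem 2.2 below, a separable lift is of Type D, of one order or equivalently of all orders, exactly when all $\varphi_i$ attain the same maximum $c>0$. In terms of $g$, this means that $g_i(u)\ge c-Ru$ on $U_i$ for some $R$, and that $g_i(u^k)\to c$ along some sequence $u^k\to0$ in $U_i$.

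(ii) A Type B function of [9] has strictly decreasing components on $[0,1]$, with bounded derivatives and common endpoint values. It satisfies (i) by the mean value theorem.

(iii) A Type C function has convex components on $[0,\infty)$, with a common value at $0$ and a common smaller minimum. It satisfies (i) when the right derivatives $g_i'(0)$ are finite. The proof of [9, Theorem 2.9] uses this finiteness, and it cannot be omitted. Indeed, the TL1 lift $g_i(u)=au-2\sqrt{au}+1$ is of Type C, but $\varphi_i(t)=t/(a+t)$ has no maximum. The lifts of [7] satisfy (i) after the substitution $u=1-w$.

(iv) For a non-separable example, take $U=\{0,1\}^n$ and $g(u)=\gamma(\sum u_i)$, where $\gamma$ is any strictly decreasing function with $\gamma(n)=0$. This lift is of Type D with $c_j=\gamma(n-j)$ and $R=\gamma(0)$.

Table 1 lists the consequences of our results for the models in [9]. Shape parameters are fixed, and "yes" means for all dimensions, all data and all sufficiently small $\alpha$.

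| Model | $M_\alpha=M_0$ | $M_\alpha\subset M_0$, noncritical $\epsilon$ | $M_\alpha\subset M_0$, every $\epsilon$ |
|---|---|---|---|
| CL1, SCAD, MCP | yes | yes | yes |
| TL1, ERF, log-sum | no | yes | no |
| $\ell_p$ | no | no | no |

*Table 1. Exactness of common regularizations on noise sets.*

### 2.3. Properties of Type D Lifts and of the Feasible Sets

**Theorem 2.2.** *Let $R>0$ and $0=c_0<\dots<c_{m+1}$, and let $\kappa$ be the piecewise linear interpolant of $j\mapsto c_j$ on $[0,m+1]$. The following are equivalent.*

1. *Conditions (D1) and (D2) hold.*
2. *$h(S)\le c_{|S|}$ for $|S|\le m$, and $\Phi(R\mathbf 1_S)\ge c_{|S|}$ for $|S|\le m+1$.*
3. *For every $z\ge0$,*
$$
\Phi(z)\ge\kappa\big(\min\{C_R(z),m+1\}\big),\qquad\text{and}\qquad \Phi(z)\le\kappa(\|z\|_0)\ \text{ if }\|z\|_0\le m. \tag{2.2}
$$

*Proof.* Condition (D2) is the inequality $\Phi(R\mathbf 1_S)\ge c_{|S|}$, and (D1) gives $h(S)\le c_{|S|}$. Conversely, assume 2 and let $|S|\le m$. Then $\Phi(2R\mathbf 1_S)=c_{|S|}$, so $2R\,u^k(S)+g(u^k)\to c_{|S|}$ for some $u^k\in U$. By (D2), $u^k(S)\to0$, which gives (D1).

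Statement 3 clearly implies 2, and 2 contains the upper bound in (2.2). For the lower bound, choose $w\in[0,1]^n$ with $Rw\le z$ and $\sum w_i=\min\{C_R(z),m+1\}$. For some $j\le m$, the point $w$ lies in the polytope
$$
\Big\{w\in[0,1]^n:\ j\le\sum_i w_i\le j+1\Big\}.
$$
Its vertices are binary. Indeed, a point with two fractional entries can move along $\pm(e_i-e_l)$, and a point with exactly one can move along $\pm e_i$. Hence $w$ is a convex combination $\sum\lambda_S\mathbf 1_S$ with $|S|\in\{j,j+1\}$. Since $\kappa$ is affine on $[j,j+1]$,
$$
\Phi(z)\ge\Phi(Rw)\ge\sum_S\lambda_Sc_{|S|}=\kappa\Big(\sum_i w_i\Big).\qquad\square
$$

Call $S$ *feasible* if some point of $\Omega$ is supported in $S$. The next estimates are standard; compare [1, Lemma 3.2].

**Lemma 2.3.** *Let $\Omega$ be a polyhedron or a noise set, and let $s=s(\Omega)$.*

1. *There is $\delta_0>0$ such that $\|y_{S^c}\|_\infty\ge\delta_0$ for all $y\in\Omega$ and all infeasible $S$. In particular, the $s$ largest entries of $|y|$ are at least $\delta_0$.*
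2. *For every $\alpha>0$, the function $\Phi(|\cdot|/\alpha)$ attains its minimum over $M_0(\Omega)$.*
3. *Suppose $\Omega$ is a polyhedron or $\epsilon$ is noncritical. There is $K>0$ such that, for every $y\in\Omega$ and every feasible $S$ of size $s$, some $x\in\Omega$ supported in $S$ satisfies $\|x-y\|_\infty\le K\|y_{S^c}\|_\infty$.*

*Proof.* Let $\Omega$ be a polyhedron. Its coordinate projections are closed, which gives 1. The set $M_0(\Omega)$ is a finite union of polyhedra, each contained in an orthant. A concave function that is bounded below on such a polyhedron attains its minimum [11, Corollary 32.3.4], which gives 2. Statement 3 is Hoffman's error bound [4] for the system $x\in\Omega$, $x_{S^c}=0$.

Now let $\Omega=\Omega_\epsilon$ with $\epsilon>0$. If $S$ is infeasible, then
$$
\|A_{S^c}y_{S^c}\|_2\ge\operatorname{dist}(b,\operatorname{range}A_S)-\epsilon>0,
$$
which gives 1. If $S$ is feasible of size $s$, then $A_S$ is injective by the minimality of $s$. Thus $M_0(\Omega)$ is compact, which gives 2.

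For 3, let $\bar x$ be the least-squares solution supported in $S$. Its residual $\epsilon'$ is less than $\epsilon$. Put $\delta=\|y_{S^c}\|_\infty$, and let $y'$ be the truncation of $y$ to $S$. Then $\|Ay'-b\|_2\le\epsilon+L\delta$ for a constant $L$. The point
$$
x=(1-t)y'+t\bar x,\qquad t=\frac{L\delta}{\epsilon-\epsilon'+L\delta},
$$
belongs to $\Omega$. Moreover, $\|A(x-y')\|_2\le t(2\epsilon+L\delta)\le 2\epsilon L\delta/(\epsilon-\epsilon')$. Injectivity of $A_S$ completes the proof. $\square$

### 2.4. Exact Recovery Analysis

For a nonempty set $\Omega$ of sparsity $s$, define
$$
\tau(\Omega)=\min_{0\le j<s}\ \frac{1}{s-j}\inf_{x\in\Omega}E_j(x),
$$
with $\tau=\infty$ if $s=0$.

**Theorem 2.4 (Sharp range of $\alpha$).** *Let $(g,U)$ be of Type D of order $m$, and let $\Omega$ be any nonempty set with $s=s(\Omega)\le m$. If*
$$
0<\alpha<\tau(\Omega)/R, \tag{2.3}
$$
*then $M_\alpha(\Omega)=M_0(\Omega)$. Moreover, $(x,u)$ minimizes $\langle u,|x|\rangle+\alpha g(u)$ over $\Omega\times U$ if and only if $x\in M_0(\Omega)$, $u$ vanishes on $\operatorname{supp}x$, and $g(u)=c_s$.*

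*For the CL1 lift, which has $R=1$, none of these pairs is a minimizer when $\alpha>\tau(\Omega)$.*

*Proof.* Put $\mu=R\alpha$ and let $x\in\Omega$. In the minimum in (2.1), the terms with $j<s$ exceed $s$ by (2.3). The terms with $j>s$ also exceed $s$. The remaining term is $s+E_s(x)/\mu$. Thus $C_\mu(x)\ge s$, with equality exactly on $M_0(\Omega)$. By (2.2), $\Phi(|x|/\alpha)$ equals $c_s$ on $M_0(\Omega)$ and exceeds $c_s$ elsewhere on $\Omega$.

Let $x\in M_0(\Omega)$ have support $S$. For $i\in S$ we have $|x_i|\ge E_{s-1}(x)>\mu$, and (D2) gives
$$
\langle u,|x|\rangle+\alpha g(u)\ge\alpha c_s+\sum_{i\in S}(|x_i|-\mu)u_i .
$$
Hence the optimal value $\alpha c_s$ is reached exactly when $u(S)=0$ and $g(u)=c_s$.

The CL1 lift is $g(u)=\sum(1-u_i)$ on $[0,1]^n$. It has $c_j=j$ and $\Phi(|x|/\alpha)=C_\alpha(x)$. If $\alpha>\tau(\Omega)$, then (2.1) gives $\inf_\Omega C_\alpha<s$, so the value $\alpha s$ is not optimal. $\square$

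**Remark 2.5.** The range obtained in [7, Corollary 3.1] and in the proofs of [9] is $\alpha<\epsilon_0/R$. Here $\epsilon_0=\inf_{x\in\Omega}|x|_{(s)}$, and $R$ is an upper bound for $-g_i'$. Since $E_j(x)\ge(s-j)|x|_{(s)}$, we always have $\tau\ge\epsilon_0$. For the equation $x_1+\dots+x_n=1$, we have $\tau=1$ and $\epsilon_0=1/n$. The convex decomposition in Theorem 2.2, which yields this gain, is akin to the sparse representation of a polytope by Cai and Zhang [3].

We turn to necessity. Equivalence forces all sparsest solutions to have the same penalty value. The difficulty is that $\alpha$ may be tuned to each system, so such ties could be accidental. We rule this out with two families of affine sets in $\mathbb R^r\subset\mathbb R^n$. Each is indexed by an open cone $W$ and has three marked sparsest points.

- **Planes** ($r=3$). For $w\in W=(0,\infty)^3$, take the plane through the points $v^i=w_ie_i$, $i=1,2,3$. Its sparsity is $1$.
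- **Lines** ($3\le r\le n$). Let $W$ consist of the pairs $w=(p,d)\in\mathbb R^r\times\mathbb R^r$ with $d>0$ and $t_1<\dots<t_r$, where $t_i=-p_i/d_i$. Take the line $x(t)=p+td$, and mark $v^1=x(t_1)$, $v^2=x(t_2)$ and $v^3=x(t_r)$. Its sparsity is $r-1$.

In both families $v^i(Tw)=Tv^i(w)$ for $T>0$, and the sign pattern of $v^i$ does not depend on $w$. We call $w$ a *low tie* if
$$
\Phi(|v^1|)=\Phi(|v^2|)=\Phi(|v^3|)<\min_i h(\operatorname{supp}v^i).
$$

**Lemma 2.6.** *For any lift and either family, there is a dense set of $w\in W$ such that no multiple $Tw$, $T>0$, is a low tie.*

The proof is given in the Supplement.

**Theorem 2.7 (Classification).** *Let $n\ge3$ and $1\le m\le n-1$. For an arbitrary lift, the following are equivalent.*

1. *For every $A\in\mathbb R^{m\times n}$ and $b\in\operatorname{range}A$, there is an $\alpha>0$ such that $M_\alpha=M_0$ on $\{x:Ax=b\}$.*
2. *The lift is of Type D of order $m$.*
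3. *On every polyhedron and every noise set of sparsity at most $m$, $M_\alpha=M_0$ for all sufficiently small $\alpha$.*

*Proof.* Lemma 2.3 gives $\tau\ge\delta_0>0$, so 2 implies 3 by Theorem 2.4. A consistent system with $m$ rows has sparsity at most $m$, so 3 implies 1.

Assume 1. The system $A=0$, $b=0$ shows that $\Phi(z)>0$ for $z\ne0$. Fix $1\le j\le m$ and two sets $S,\tilde S$ of size $j$ with $|S\cup\tilde S|=j+1$. Use the planes if $j=1$, and the lines with $r=j+1$ if $j\ge2$. Relabel the coordinates so that $\operatorname{supp}v^1=S$ and $\operatorname{supp}v^2=\tilde S$. Let $\Omega(w)$ be the product of the plane or line with $\mathbb R^{n-r}$. It is defined by $j\le m$ equations, and $v^1,v^2,v^3\in M_0(\Omega(w))$.

Let $H$ be the set of those values $h(\operatorname{supp}v^i)$ that are smaller than $h(S)$. They are positive and independent of $w$. Choose $\eta,L>0$ such that
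$$
\Phi(\eta\mathbf 1_{[n]})<c<\Phi(L\mathbf 1_S)\qquad\text{for all }c\in H. \tag{2.4}
$$
The condition
$$
\eta\min_{i\in S}|v^1_i|>L\|v^2\|_\infty \tag{2.5}
$$
defines a nonempty open subset of $W$. For planes, take $w_1/w_2$ large. For lines, fix $t_i$ and $d_i$ for $i\ge2$, and let $t_1\to-\infty$ with $d_1=1/(t_2-t_1)$. By Lemma 2.6, we can choose $w$ satisfying (2.5) such that no positive multiple of $w$ is a low tie.

Let $\alpha$ be given by 1 for $\Omega(w)$, and put $T=1/\alpha$. The three numbers $\Phi(T|v^i|)$ have a common value $c$. Since $Tw$ is not a low tie, $c=\min_ih(\operatorname{supp}v^i)$. If $c<h(S)$, then $c\in H$. Monotonicity and (2.4) then give $T\min_{i\in S}|v^1_i|<L$ and $T\|v^2\|_\infty>\eta$, contradicting (2.5). Therefore
$$
h(S)=\Phi(T|v^1|)=\Phi(T|v^2|)\le h(\tilde S).
$$
Thus $h(S)$ is finite and attained. Exchanging $S$ and $\tilde S$ gives $h(S)=h(\tilde S)$. Any two sets of size $j$ are connected by single exchanges, so $h$ has one value $c_j>0$ on all of them.

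The midpoint of $v^1$ and $v^2$ lies in $\Omega(w)$ and has support $S\cup\tilde S$. It is not a minimizer, so $h(S\cup\tilde S)>c_j$. Every set of size $j+1$ arises in this way. Hence $c_1<\dots<c_m$, and we can pick $c_{m+1}$ strictly between $c_m$ and $\min_{|S|=m+1}h(S)$. Statement 2 of Theorem 2.2 now holds for all large $R$. $\square$

**Remark 2.8.** The hypothesis $n\ge3$ is necessary. For $n=2$, consider $\Phi(z)=z_1^{1/2}+z_2^{1/3}$, which comes from the $\ell_p$ lifts of [9]. It is unbounded on the axes, so it is not of Type D. On the line through $(p,0)$ and $(0,q)$ with $pq\neq0$, the choice $\alpha=|p|^3/|q|^2$ gives these two points the same value. By strict concavity and monotonicity, they are the only minimizers. Every other affine set has a unique sparsest point, which is the unique minimizer for all $\alpha$. So statement 1 holds.

For separable lifts, necessity can be detected on any single generic matrix.

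**Theorem 2.9 (One matrix suffices).** *Let $2\le m\le n-2$, and suppose that any $m$ columns of $A\in\mathbb R^{m\times n}$ are linearly independent. If a separable lift is not of Type D, then for each $\alpha>0$ the equality $M_\alpha=M_0$ on $\{x:Ax=b\}$ fails for almost every $b$.*

*Proof.* By scaling, let $\alpha=1$. Discard the null set of $b$ spanned by $m-1$ columns. For the remaining $b$, the sparsest solutions are the vectors $x^S(b)$ with support $S$ and nonzero part $A_S^{-1}b$, where $|S|=m$. The functions $f_S(b)=\Phi(|x^S(b)|)$ are locally concave, hence locally Lipschitz.

Suppose the claim is false. Then all $f_S$ agree on a set of positive measure. At almost every point $b$ of that set, they are differentiable with a common gradient $\xi$. Fix such a point. Writing $a_i$ for the columns of $A$, monotonicity of $\Phi$ gives $\langle\xi,a_i\rangle\,x^S_i(b)\ge0$ for $i\in S$.

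If $\xi\ne0$, then at least $n-m+1\ge3$ columns have $\langle\xi,a_i\rangle\ne0$. Choose three of them, and pass to the quotient of $\mathbb R^m$ by the span of $m-2$ other columns. In this plane, $b$ is a positive combination of any two of the three vectors $\operatorname{sign}(\langle\xi,a_i\rangle)\,a_i$. So any two of them lie on opposite sides of the line spanned by $b$, which is impossible.

Thus $\xi=0$, and concavity gives $f_S(b)=h(S)$. Hence $\sum_{i\in S}\sup\varphi_i$ is attained and is the same for all $S$ of size $m$. It follows that all $\varphi_i$ attain a common maximum. This maximum is positive, since otherwise every feasible point would be a minimizer. The lift is therefore of Type D, a contradiction. $\square$

## 3. Selective Lifts and Noisy Measurements

It is often enough that every minimizer is sparsest. We call a lift *selective* on $\Omega$ if $\emptyset\ne M_\alpha(\Omega)\subset M_0(\Omega)$ for all sufficiently small $\alpha$. Section 3.1 characterizes this property away from critical noise levels, and Section 3.2 includes them.

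### 3.1. Polyhedra and Noncritical Noise Levels

**Definition 3.1.** A lift is *graded* of order $m$ if, whenever $|S'|=|S|+1\le m+1$ and $\lambda>0$,
$$
\Phi(\lambda t\mathbf 1_S)<\Phi(t\mathbf 1_{S'})\qquad\text{for all sufficiently large }t. \tag{3.1}
$$

**Theorem 3.2.** *Let $1\le m\le n-1$. For an arbitrary lift, the following are equivalent.*

1. *The lift is graded of order $m$.*
2. *It is selective on every polyhedron of sparsity at most $m$.*
3. *It is selective on every noise set of sparsity at most $m$ with noncritical $\epsilon$.*

*If the lift is symmetric and $m\le n-2$, these are also equivalent to selectivity on every affine set of sparsity at most $m$.*

*Proof.* Assume 1, and let $\Omega$ be as in 2 or 3, with sparsity $s$. Take $\delta_0$ and $K$ from Lemma 2.3, and set $\eta=\delta_0/(K+1)$ and $T=1/\alpha$. Define
$$
V=\min_{x\in M_0(\Omega)}\Phi(T|x|),\qquad V'=\min_{|S'|=s+1}\Phi(T\eta\mathbf 1_{S'}).
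$$
Applying (3.1) to the support of one fixed sparsest point shows that $V<V'$ for large $T$.

Let $y\in\Omega\setminus M_0(\Omega)$. Let $S\subset S'$ index the $s$ and $s+1$ largest entries of $|y|$, and put $\delta=|y|_{(s+1)}>0$. If $\delta\ge\eta$, then $\Phi(T|y|)\ge V'>V$.

If $\delta<\eta$, then $S$ is feasible. Lemma 2.3 gives $x\in M_0(\Omega)$ with support $S$ and $\|x-y\|_\infty\le K\delta$. With $\theta=\delta/\eta$, we claim that
$$
|y|\ge(1-\theta)|x|+\theta\eta\mathbf 1_{S'}.
$$
This is clear outside $S$. For $i\in S$, the right side is at most $|x_i|-\theta\delta_0+\delta=|x_i|-K\delta\le|y_i|$. Concavity now gives $\Phi(T|y|)\ge(1-\theta)V+\theta V'>V$. This proves 2 and 3.

For the converses, fix $S$, $S'$ and $\lambda$. The segment from $\lambda\mathbf 1_S$ to $\mathbf 1_{S'}$ is a polyhedron whose only sparsest point is $\lambda\mathbf 1_S$. Hence 2 implies (3.1).

Next, take an ellipsoid that contains the segment from $2\lambda\mathbf 1_S$ to $\mathbf 1_{S'}$ and lies in a small neighborhood of it. It is a noise set with $A$ invertible, and a slight enlargement makes $\epsilon$ noncritical. By compactness, if the neighborhood is small enough, each of its points with at most $|S|$ nonzero entries is within $\lambda$ of $2\lambda\mathbf 1_S$ in the maximum norm. Under 3, for large $T$ a minimizer $x$ therefore satisfies
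$$
\Phi(T\lambda\mathbf 1_S)\le\Phi(T|x|)<\Phi(T\mathbf 1_{S'}).
$$

Finally, let the lift be symmetric and selective on affine sets, with $m\le n-2$. The set $\mathbb R^n$ gives (3.1) for $S=\emptyset$. If $|S|=j\ge1$, symmetry lets us assume $|S\cup S'|=j+2$. Let $x$ have support $S$ and distinct nonzero entries, all at least $\lambda$. On the line through $x$ and $\mathbf 1_{S'}$, every point other than $x$ has at most one zero entry in $S\cup S'$. So $x$ is the only sparsest point, and (3.1) follows. $\square$

For identical coordinatewise lifts, the criterion can be read directly from $g$.

**Corollary 3.3.** *Let $U=U_1^n$ and $g(u)=\sum g_1(u_i)$, and put $\bar g(u)=\inf\{g_1(v):v\in U_1,\ v\le u\}$. The lift is selective on every consistent linear system in every dimension if and only if $\bar g(u)$ is finite and positive for small $u>0$ and*
$$
\lim_{u\downarrow0}\ \bar g(u/2)/\bar g(u)=1 .
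$$

*Proof.* Here $\varphi(t)=\inf_{u>0}\{ut+\bar g(u)\}$, and (3.1) reads $j\varphi(\lambda t)<(j+1)\varphi(t)$. By Theorem 3.2, selectivity in every dimension means that $\varphi>0$ on $(0,\infty)$ and $\varphi(\lambda t)/\varphi(t)\to1$ as $t\to\infty$ for all $\lambda>0$. By monotonicity, it suffices to check $\lambda=2$.

Assume the condition on $\bar g$. Then $\varphi>0$ on $(0,\infty)$ and $\varphi(t)/t\to0$. Choose $u_t>0$ with $u_tt+\bar g(u_t)\le(1+1/t)\varphi(t)$. Then $u_t\to0$, and
$$
\varphi(2t)\le u_tt+\bar g(u_t/2)\le(1+o(1))\varphi(t).
$$

Conversely, assume the condition on $\varphi$, so that $\varphi(t)/t\to0$. Fix $\theta\in(0,1)$. For small $u$, choose $t\ge1$ with $ut=\theta\varphi(t)$. Then $t\to\infty$ as $u\to0$, and
$$
\bar g(u)\ge\varphi(t)-ut=(1-\theta)\varphi(t)>0.
$$
Since $\varphi(4t/\theta)/\varphi(t)\to1$, for small $u$ some $v>0$ satisfies $4tv/\theta+\bar g(v)\le(1+\theta)\varphi(t)$. This forces $v\le u/2$. Hence $\bar g(u/2)$ is finite, and $1\le\bar g(u/2)/\bar g(u)\le(1+\theta)/(1-\theta)$. Let $\theta\to0$. $\square$

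The corollary covers TL1 and ERF, whose $\bar g$ is bounded, and log-sum, for which $\bar g(u)\sim-\log u$. It excludes $\ell_p$ with fixed $p$.

### 3.2. Arbitrary Noise Levels

**Theorem 3.4.** *Let $1\le m\le n-1$, and suppose that the infimum in (1.2) is always attained. A lift is selective on every noise set of sparsity at most $m$ if and only if it is graded of order $m$ and $h(S)$ is attained for all $|S|\le m$. For a symmetric lift, this holds if and only if it is of Type D of order $m$.*

*Proof.* Assume selectivity. The lift is graded by Theorem 3.2. Fix $S$ with $1\le|S|\le m$, and fix $i\notin S$. The unit ball centered at $2\cdot\mathbf 1_S+e_i$ has the unique sparsest point $x=2\cdot\mathbf 1_S$. It also contains
$$
y_t=x-t\mathbf 1_S+|S|t^2e_i
$$
for small $t>0$. Choose $T=1/\alpha$ such that $x$ is a minimizer, and let $u$ attain $\Phi(Tx)$. Then
$$
0\le\Phi(Ty_t)-\Phi(Tx)\le T\big(-t\,u(S)+|S|t^2u_i\big).
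$$
Letting $t\to0$ gives $u(S)=0$. Hence $h(S)\le g(u)=\Phi(Tx)$, so $h(S)$ is attained.

Conversely, choose $R$ such that $h(S)=\Phi(R\mathbf 1_S)<\Phi(R\mathbf 1_{S'})$ whenever $|S'|=|S|+1\le m+1$. Given a noise set, take $T\ge R/\delta_0$, and define $V$, $y$, $S$, $S'$ and $\delta$ as in the proof of Theorem 3.2. Note that $V\le h(S_0)$ for every feasible $S_0$ of size $s$.

If $S$ is infeasible, then $T|y|\ge R\mathbf 1_{S'}$, so $\Phi(T|y|)>V$. If $S$ is feasible, then
$$
T|y|\ge(1-\theta)R\mathbf 1_S+\theta R\mathbf 1_{S'},\qquad\theta=\min\{1,T\delta/R\}>0,
$$
so $\Phi(T|y|)>h(S)\ge V$. This proves selectivity.

For a symmetric lift, this choice of $R$ gives statement 2 of Theorem 2.2 with $c_j=\Phi(R\mathbf 1_{[j]})$. The converse follows from Theorem 2.4 and Lemma 2.3. $\square$

## 4. Concluding Remarks

For $n\ge3$ and any number $m<n$ of measurements, the LL1 models that are equivalent to $\ell_0$ minimization are exactly those of Type D of order $m$. In particular, one successful value of $\alpha$ per system forces equivalence on the whole range (2.3). The one-sided property allows a larger class of lifts. For symmetric lifts with attained infimum, this class shrinks back to Type D once every noise level is admitted.

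Two cases lie outside these results. For non-symmetric lifts tested only on affine sets, we have shown that (3.1) is sufficient for selectivity, and we do not claim that it is necessary. We have also kept the dependence $\alpha g(u)$ of (1.3), so families such as $\ell_p$ with $p\to0$ are not covered.

## References

[1] S. Bi, X. Liu and S. Pan, *Exact penalty decomposition method for zero-norm minimization based on MPEC formulation*, SIAM J. Sci. Comput. 36 (2014); arXiv:1412.4452.

[2] P. S. Bradley, O. L. Mangasarian and J. B. Rosen, *Parsimonious least norm approximation*, Comput. Optim. Appl. 11 (1998).

[3] T. T. Cai and A. Zhang, *Sparse representation of a polytope and recovery of sparse signals and low-rank matrices*, IEEE Trans. Inform. Theory 60 (2014).

[4] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952).

[5] H. A. Le Thi, T. Pham Dinh, H. M. Le and X. T. Vo, *DC approximation approaches for sparse optimization*, European J. Oper. Res. 244 (2015); arXiv:1407.0286.

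[6] H. Li, Q. Zhang, A. Cui and J. Peng, *Minimization of fraction function penalty in compressed sensing*, arXiv:1705.06048.

[7] Y. Liu, S. Bi and S. Pan, *Equivalent Lipschitz surrogates for zero-norm and rank optimization problems*, J. Global Optim. 72 (2018); arXiv:1804.11062.

[8] J. Peng, S. Yue and H. Li, *NP/CMP equivalence: a phenomenon hidden among sparsity models $l_0$ minimization and $l_p$ minimization for information processing*, IEEE Trans. Inform. Theory 61 (2015).

[9] Y. Rahimi, S. H. Kang and Y. Lou, *A lifted $\ell_1$ framework for sparse recovery*, Inf. Inference 13 (2024), iaad055. Statements and numbering refer to arXiv:2203.05125.

[10] F. Rinaldi, F. Schoen and M. Sciandrone, *Concave programming for minimizing the zero-norm over polyhedral sets*, Comput. Optim. Appl. 46 (2010).

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] E. Soubies, L. Blanc-Féraud and G. Aubert, *A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization*, SIAM J. Optim. 27 (2017).

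## Supplement

*Proof of Lemma 2.6.* A *slope* at $v$ is a vector $u$ supported in $\operatorname{supp}v$ such that
$$
\Phi(z)\le\Phi(|v|)+\langle u,z-|v|\rangle\qquad\text{for all }z\ge0\text{ supported in }\operatorname{supp}v .
$$
Slopes exist by concavity and are nonnegative by monotonicity. They are nonzero when $\Phi(|v|)<h(\operatorname{supp}v)$.

The maps $w\mapsto|v^i(w)|$ are smooth on the open cone $W\subset\mathbb R^N$. Let $J^i(w)$ be their Jacobians. Given slopes $u^i$ at $v^i(w)$, put $\ell^i=J^i(w)^Tu^i$. Call a low tie *regular* if $\ell^1,\ell^2,\ell^3$ are affinely independent for some choice of slopes, and *singular* otherwise.

**Step 1: the positive multiples of regular low ties form a null set $Z$.** For each regular low tie $w$, fix a choice $u(w)=(u^1,u^2,u^3)$ as in the definition. For two such points $w$ and $w'$,
$$
\langle u^i(w'),|v^i(w')|-|v^i(w)|\rangle\le\Phi(|v^i(w')|)-\Phi(|v^i(w)|)\le\langle u^i(w),|v^i(w')|-|v^i(w)|\rangle .
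$$
The middle term does not depend on $i$.

Fix a regular low tie $w_0$ and $\eta>0$. Suppose that $(w,u(w))$ and $(w',u(w'))$ lie in a sufficiently small neighborhood of $(w_0,u(w_0))$. Then the middle term differs from $\langle\ell^i(w_0),w'-w\rangle$ by at most $\eta\|w'-w\|$. Let $B$ be the rank-two matrix with rows $\ell^1(w_0)-\ell^3(w_0)$ and $\ell^2(w_0)-\ell^3(w_0)$. We obtain
$$
\|B(w'-w)\|\le3\eta\|w'-w\|.
$$
For small $\eta$, these points therefore lie on a Lipschitz graph over a subset of the $(N-2)$-dimensional space $\ker B$. Countably many such neighborhoods cover the set of all pairs $(w,u(w))$. The positive multiples of each graph form a locally Lipschitz image of a subset of $\mathbb R^{N-1}$. Hence $Z$ is null.

For the planes, $\ell^i$ is a nonzero multiple of $e_i$, so every low tie is regular. This proves the lemma for that family. From now on we consider the lines.

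**Step 2: the structure of singular low ties.** Index the three marked points $x(t_k)$ and their slopes by $k\in\{1,2,r\}$. Given a slope $u^k$, define $\xi^k\in\mathbb R^r$ by
$$
\xi^k_i=\operatorname{sign}(t_k-t_i)\,u^k_i\quad(i\ne k),\qquad\langle\xi^k,d\rangle=0 .
$$
Under a variation $(\dot p,\dot d)$, the point $x(t_k)$ has derivative $\dot p+t_k\dot d+\dot t_kd$, whose $k$-th entry is zero. Hence $\ell^k=(\xi^k,t_k\xi^k)$. At a low tie we also have
$$
\sigma_k:=\langle\xi^k,p\rangle=\langle u^k,|x(t_k)|\rangle>0 .
$$
Put
$$
\theta=\frac{t_2-t_1}{t_r-t_1},\qquad P=|x_1(t_r)|,\qquad Q=|x_r(t_1)|,\qquad\rho=\frac PQ=\frac{d_1}{d_r}.
$$
Then $|x_1(t_2)|=\theta P$ and $|x_r(t_2)|=(1-\theta)Q$. Both $\theta$ and $\rho$ are unchanged when $w$ is replaced by $Tw$.

Let $w$ be a singular low tie, and take any slopes. There is $\lambda\ne0$ with
$$
\sum_k\lambda_k=0,\qquad\sum_k\lambda_k\xi^k=0,\qquad\sum_k\lambda_kt_k\xi^k=0 .
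$$
The last two equations give $(\lambda_1\xi^1,\lambda_2\xi^2,\lambda_r\xi^r)=((1-\theta)\xi,-\xi,\theta\xi)$ for some vector $\xi$. Since the $\xi^k$ are nonzero, $\xi\ne0$ and every $\lambda_k\ne0$. As $\langle\xi,p\rangle=-\lambda_2\sigma_2\ne0$, we may rescale $\lambda$ so that $\langle\xi,p\rangle=1$. Then $\xi^k=\sigma_k\xi$, and the first equation becomes
$$
\frac{1-\theta}{\sigma_1}+\frac{\theta}{\sigma_r}=\frac1{\sigma_2}. \tag{S.1}
$$
For $1<i<r$ we have $\xi^1_i\le0\le\xi^r_i$, so $\xi_i=0$. Evaluating the identity $\langle\xi,x(t)\rangle=1$ at $t_r$ and $t_1$ gives $\xi_1=1/P$ and $\xi_r=-1/Q$. Thus
$$
u^1=\frac{\sigma_1}{Q}e_r,\qquad u^2=\sigma_2\Big(\frac{e_1}{P}+\frac{e_r}{Q}\Big),\qquad u^r=\frac{\sigma_r}{P}e_1 . \tag{S.2}
$$
Both (S.1) and (S.2) hold for every choice of slopes at a singular low tie.

**Step 3: for almost every $\rho$, singular low ties have only countably many values of $\theta$.** We may assume that a singular low tie exists. Define
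$$
\psi(a)=\sup\{\Phi(z):z_1=a,\ z_r=0\},\qquad\chi(a)=\sup\{\Phi(z):z_1=0,\ z_r=a\},
$$
where $z\ge0$ is supported in $[r]$. These functions are concave, nondecreasing and independent of $w$. At a singular low tie with common value $c$, (S.2) gives
$$
\psi(a)\le c+\sigma_r\Big(\frac aP-1\Big),\qquad\chi(a)\le c+\sigma_1\Big(\frac aQ-1\Big), \tag{S.3}
$$
with equality at $a=P$ and $a=Q$, respectively. In particular, $\psi$ and $\chi$ are finite, and $c$ belongs to the open interval
$$
I=\big(\max\{\psi(0+),\chi(0+)\},\ \min\{\sup\psi,\sup\chi\}\big).
$$

On $I$, the inverses $P(c)=\psi^{-1}(c)$ and $Q(c)=\chi^{-1}(c)$ are positive and convex. They are therefore differentiable outside a countable set. Also, a real function of one variable maps the set where its derivative vanishes onto a null set. Hence almost every $\rho$ has the following property: at each solution $c\in I$ of $P(c)/Q(c)=\rho$, both inverses are differentiable and $(P/Q)'(c)\ne0$. For such a $\rho$ the solutions are isolated, so there are countably many.

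Fix such a $\rho$ and one solution $c$. For a singular low tie with value $c$, (S.3) gives
$$
\frac1{\sigma_r}=\frac{P'(c)}{P(c)},\qquad\frac1{\sigma_1}=\frac{Q'(c)}{Q(c)}.
$$
So $\sigma_1$ and $\sigma_r$ are determined by $c$, and they are different.

Now take two singular low ties with value $c$. They have the same $P$ and $Q$. The slope $u^2$ of the first gives
$$
\Phi(z)\le c+\sigma_2\Big(\frac{z_1}P+\frac{z_r}Q-1\Big)\qquad\text{for }z\ge0\text{ supported in }[r]\setminus\{2\}.
$$
Equality holds at $|x(t_2)|$ for both lines. Thus $u^2$ is also a slope for the second line, with the same $\sigma_2$. Equation (S.1) then holds for both lines with the same $\sigma_1,\sigma_2,\sigma_r$. Since $\sigma_1\ne\sigma_r$, their values of $\theta$ coincide. This proves Step 3.

**Step 4: density.** The variables $d_1,\dots,d_r,t_1,\dots,t_r$ are smooth coordinates on $W$. They remain so when $d_1$ and $t_2$ are replaced by $\rho$ and $\theta$. Consider any open box in these coordinates.

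By Fubini's theorem, we can choose $\rho$ in the box, as in Step 3, such that the slice of $Z$ at $(\rho,\theta)$ is null for almost every $\theta$. Choose such a $\theta$ in the box, outside the countable set of Step 3. Finally, choose a point $w\notin Z$ of the box with these values of $\rho$ and $\theta$. No positive multiple of $w$ is a regular or a singular low tie. $\square$
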